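\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{obs}{Observation}
\newtheorem{clm}{Claim}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\freq}{\mathrm{freq}_{\beta}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\eq}{\mathrm{eq}}

\begin{document}
\title{Norm Diffusion under Fully Adaptive Scheduling: A Sharp Threshold for $k$-Bounded Schedulers, $k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Istrate, Marathe and Ravi showed that Peyton Young's logit model of norm diffusion selects the risk-dominant norm when agents are activated by a weakly reversible random walk that cannot see their strategies. We let the scheduler see the entire history. Their conclusion survives for walks on any strongly connected digraph, as long as each outgoing arc keeps a probability bounded away from zero. Our main result requires no randomness of the scheduler, only that no agent be activated more than $k$ times while another one waits. For $k\geq 3$, the risk-dominant norm is the unique stochastically stable state, on every weighted graph without isolated vertices, whenever the ratio $\lambda$ of the two deviation losses exceeds $k$. If $\lambda<k$, every connected graph can be weighted so that such a scheduler selects the other norm. For $k=2$ we place the threshold between $2$ and $2.38$.
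\end{abstract}

\section{Introduction}

A coordination game has several equilibria, and rationality alone does not say which of them a population will adopt. Evolutionary game theory answers this question by letting agents revise their strategies repeatedly, with occasional mistakes. In the logit model of Blume and Young \cite{blume,young} the answer is the same on every network: as mistakes become rare, the population spends almost all its time following the {\em risk-dominant} norm.

This prediction assumes that revision opportunities arrive at random. Istrate, Marathe and Ravi \cite{imr} asked what remains of it when they are handed out by an adversarial {\em scheduler}. Their main theorem preserves the prediction under {\em contagion}, where the active agent follows a random walk. The walk is irreducible, has a loop at every vertex, can retrace each of its steps, and ignores the agents' strategies. They also showed that a scheduler which does see the strategies can block the risk-dominant norm, by asking an agent again and again until it gives the desired answer. That scheduler is fair with high probability, but not in the worst case. These results leave open what an informed scheduler can do when its power is limited.

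Later work has relaxed the model in other ways. Istrate \cite{schelling} carried contagion over to Schelling's segregation model. Al\'os-Ferrer and Netzer \cite{an10,an15} and Marden and Shamma \cite{ms} studied general random revision processes, including simultaneous revisions. Peski \cite{peski} and Newton \cite{newton} derived selection on networks from an asymmetry of the dynamics in favor of one norm, a property that a hostile scheduler need not respect. Collins et al.\ \cite{collins} let the payoffs depend on the history, under uniformly random scheduling, and Paarporn et al.\ \cite{paarporn} considered adversaries who influence payoffs. To our knowledge, no sharp selection criterion was known for informed schedulers restricted only by worst-case fairness.

We study two limits on an informed scheduler. The first is residual randomness. Theorem~\ref{t:walk} shows that the main theorem of \cite{imr} needs neither reversibility, nor loops, nor the Markov property, nor ignorance of the state. It is enough that the walk move on a strongly connected digraph and give each outgoing arc a probability bounded away from zero.

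The second limit is fairness alone. A scheduler is {\em $k$-bounded} if no agent is activated more than $k$ times while another one waits. Let $\lambda>1$ be the ratio between the losses from deviating from the risk-dominant norm and from the other norm. Our main result (Theorem~\ref{t:main}) states that, for $k\geq3$ and $\lambda>k$, every $k$-bounded scheduler selects the risk-dominant norm on every weighted graph without isolated vertices. The condition does not involve the size or the shape of the network. Both the threshold and the exponential rate in the theorem are optimal (Theorem~\ref{t:tight}). For $k=2$ we fall short of the exact threshold, and show that it lies in $[2,(\sqrt{33}-1)/2]$. For the notion of worst-case fairness defined in \cite{imr} we obtain the exact threshold for every integer value of the parameter and every number of agents (Corollary~\ref{c:fair}).

Several of our tools come from earlier work. Bounded schedulers are standard in self-stabilization \cite{dt}, and we bound probabilities by means of a {\em scheduler-luck game} \cite{dim}. Monotone paths and their energy barriers were used for this model by Montanari and Saberi \cite{montanari}, and our solid sets are a version of the cohesive sets of Morris \cite{morris}. Comparing a history-dependent process with a Gibbs measure through monotonicity is in the spirit of \cite{collins}. The main new ingredients are a normal form for optimal paths and a way for luck to follow such a path, at an amortized cost, although the adversary chooses the order of play.

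\section{Preliminaries}

The agents are the vertices of a graph $G$ with vertex set $V$, $|V|=n\geq2$. Throughout, $G$ has no loops and no isolated vertices. Its edges have positive weights $w_{uv}=w_{vu}$, the least of which is $w_{\min}$, and $w_{uv}=0$ for non-edges. For $X\subseteq V$ we write $\overline X=V\setminus X$ and $w(v,X)=\sum_{u\in X}w_{uv}$. The total weight of the edges inside $X$ is $e(X)$, and that of the edges between $X$ and $\overline X$ is $\partial(X)$. For a real $s$, let $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

\subsection{Schedulers}

A {\em scheduler} activates one agent at each step. The agent is drawn from a distribution that may depend on the whole history of states and activations, and on all parameters of the model, including the noise level. Deterministic schedulers are a special case.

\begin{definition}
Let $H$ be a strongly connected digraph on $V$, with loops allowed, and let $\delta>0$. An {\em $(H,\delta)$-contagion scheduler} always activates an out-neighbor of the previously activated agent and, after every history, chooses each such out-neighbor with probability at least $\delta$.
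\end{definition}

The contagion model of \cite{imr} is the case in which $H$ is symmetric, all loops are present, and the probabilities depend only on the previously activated agent.

\begin{definition}
Let $k,f\geq1$ be integers. A scheduler is {\em $k$-bounded} if, in every interval of time during which some agent is not activated, no agent is activated more than $k$ times. It is {\em $f$-fair} if every $f(n-1)+1$ consecutive steps activate all agents.
\end{definition}

The second notion is the worst-case fairness of \cite{imr}. The first is that of its companion paper \cite{imr2}, which states it for the intervals between consecutive activations of an agent. A contagion scheduler need not be $k$-bounded for any $k$.

\begin{obs}\label{o:window}
A $k$-bounded scheduler activates all agents in every $L=k(n-1)+1$ consecutive steps. A scheduler that activates all agents in every $n+k-1$ consecutive steps is $k$-bounded.
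\end{obs}

The first statement is immediate. For the second, an interval that misses an agent lies within a window of $n+k-1$ steps. All $n$ agents occur in that window, so none occurs more than $k$ times.

\subsection{Peyton Young's model of norm diffusion}

Each agent plays one strategy, $\A$ or $\B$, against all its neighbors in the game of Figure~\ref{f:matrix}, and receives the weighted sum of the payoffs. We assume $a-d>b-c>0$, so that $\A$ is strictly risk-dominant. An activated agent chooses a strategy with probability proportional to $\exp(\beta\cdot\text{payoff})$, where $\beta>0$.

\begin{figure}
\centering
\begin{tabular}{|c|c|c|}\hline
 & $\A$ & $\B$\\ \hline
$\A$ & $a,a$ & $c,d$\\ \hline
$\B$ & $d,c$ & $b,b$\\ \hline
\end{tabular}
\caption{The coordination game}\label{f:matrix}
\end{figure}

We identify a state with its set of $\A$-players, so ``all $\A$'' is $V$ and ``all $\B$'' is $\emptyset$. The state after $t$ steps is $x_t$. Put
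\[
\lambda=\frac{a-d}{b-c}>1,\qquad \epsilon=e^{-\beta(b-c)}.
\]
If $v$ is activated in state $X$, then
\begin{equation}\label{e:logit}
\Pr[v\text{ plays }\A]=\frac{1}{1+\epsilon^{\lambda w(v,X)-w(v,\overline X)}}.
\end{equation}
The game has the potential $\rho(X)=(a-d)e(X)+(b-c)e(\overline X)$, whose only maximizer is $V$. The {\em Gibbs distribution} is $\mu_\beta(X)\propto e^{\beta\rho(X)}$. Rule (\ref{e:logit}) resamples the strategy of $v$ from $\mu_\beta$, conditionally on the other strategies.

\subsection{Stochastic stability}

Under an adaptive scheduler the process need not be Markovian, so we use time averages.

\begin{definition}
Fix a scheduler and an initial state. The {\em frequency} of a set $\mathcal S$ of states is
\[
\freq(\mathcal S)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr[x_t\in\mathcal S].
\]
A state $X$ is {\em stochastically stable} if $\liminf_{\beta\to\infty}\freq(x=X)>0$. It is {\em selected} if $\freq(x\neq X)\to0$ as $\beta\to\infty$.
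\end{definition}

A selected state is the unique stochastically stable state. For a finite irreducible Markov chain, frequencies are stationary probabilities, and we recover the usual notion \cite{young,imr}. All our results hold for every initial state.

In place of resistance trees we use the following {\em balance principle}: along any finite trajectory, the numbers of entries into a set and of exits from it differ by at most one.

\section{Results}

We begin with contagion. As in \cite{imr}, we enlarge the state to the pair formed by $x_t$ and the agent activated at step $t$.

\begin{theorem}\label{t:walk}
Let $\sigma$ be the stationary distribution of the simple random walk on $H$, and let $C=(n/\delta)^{n2^n}$. Under every $(H,\delta)$-contagion scheduler, for all $\beta$ and all pairs $(X,v)$,
\[
C^{-1}\mu_\beta(X)\sigma(v)\;\leq\;\freq(X,v)\;\leq\;C\mu_\beta(X)\sigma(v).
\]
Hence, for fixed $H$ and $\delta$, ``all $\A$'' is selected, and the stochastically stable pairs are exactly the pairs $(V,v)$ with $v\in V$.
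\end{theorem}

\begin{proof}
Let $Q$ be the transition matrix on pairs when the scheduler is the simple random walk on $H$. The walk preserves $\sigma$, and the update of any given agent preserves $\mu_\beta$. So $m(X,v)=\mu_\beta(X)\sigma(v)$ is stationary for $Q$. Moreover $Q$ is irreducible, since the walk can visit all agents and end at any of them, and each visited agent can play either strategy.

Under the given scheduler, after any history ending in the pair $s$, the next pair is $s'$ with probability between $\delta Q(s,s')$ and $nQ(s,s')$. Let $\nu$ be a limit point of the time-averaged distributions of the pair. By the balance principle, for every set $\mathcal S$ of pairs,
\[
\delta\sum_{s\in\mathcal S,\,s'\notin\mathcal S}\nu(s)Q(s,s')\;\leq\; n\sum_{s\notin\mathcal S,\,s'\in\mathcal S}\nu(s)Q(s,s').
\]
List the ratios $\nu(s)/m(s)$ as $q_1\geq\dots\geq q_N$, where $N=n2^n$, and let $\mathcal S$ consist of the first $i<N$ pairs. With $m$ in place of $\nu$, the two sums above are equal and positive. Therefore $\delta q_i\leq nq_{i+1}$. Since $q_1\geq1\geq q_N$, all the ratios lie in $[C^{-1},C]$. Finally, $\mu_\beta(V)\to1$ as $\beta\to\infty$. \qed
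\end{proof}

The invariance of $\mu_\beta$ under single updates was used in \cite{imr} for non-adaptive schedulers. The first paragraph of the proof applies to any fixed irreducible walk. It shows that, contrary to a remark in \cite{imr}, the stationary distribution in their contagion model is a product.

\subsection{Main result: Diffusion of norms under bounded adaptive schedulers}

A contagion scheduler changes transition probabilities only by bounded factors. A $k$-bounded scheduler can rule out an order of play altogether, and it can force a mistake to be made $k$ times before it has any effect. It thus changes the exponents of the transition probabilities, and such changes are known to affect which equilibrium is selected \cite{bl}.

\begin{theorem}\label{t:main}
The following hold for every weighted graph $G$ without isolated vertices and every $k$-bounded scheduler.

(i) If $k\geq3$ (or $k=n=2$) and $\lambda>k$, then ``all $\A$'' is selected. More precisely, there is a constant $C$, depending only on $n$ and $k$, such that for all $\beta>0$
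\[
\freq(x\neq V)\;\leq\;C\exp\bigl(-\beta\,w_{\min}\,[(a-d)-k(b-c)]\bigr).
\]

(ii) If $k=2$ and $\lambda>(\sqrt{33}-1)/2$, then ``all $\A$'' is selected.
\end{theorem}

The condition $\lambda>k$ says that $\A$ is the strict best reply to an opponent who plays $\A$ with probability $1/(k+1)$.

The proof occupies the rest of this subsection. We define a function $F$ that vanishes at $V$ and is positive elsewhere. We show that the cost of regaining a set of $\A$-players, against any $k$-bounded scheduler, is at most the cost of losing it plus the resulting change in $F$ (Claim~\ref{c:plan}). This one-sided form of detailed balance turns out to suffice (Claim~\ref{c:balance}).

\subsubsection{Parameters and notation.}
We fix $\alpha<\lambda$ and $\theta$ such that
\begin{equation}\label{e:param}
\frac{k-1}{2}\leq\theta<\frac{\alpha-1}{2},\qquad\text{and}\qquad \theta(\alpha+2)\geq2k-1\ \text{ if } n\geq3 .
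\end{equation}
In case (i) take any $\alpha\in(k,\lambda)$ and $\theta=(k-1)/2$. The last condition holds because $(k-1)(k+2)\geq4k-2$ for $k\geq3$. In case (ii) take any $\alpha\in((\sqrt{33}-1)/2,\lambda)$ and $\theta=\max\{1/2,\,3/(\alpha+2)\}$. Here $\theta<(\alpha-1)/2$ because $\alpha>2$ and $(\alpha-1)(\alpha+2)>6$.

Define the {\em deficit} of $v$ at $X$ by
\[
\Delta_v(X)=w(v,\overline X)-\alpha w(v,X)=w(v,V)-(\alpha+1)w(v,X).
\]
It does not depend on whether $v\in X$, and it does not increase when $X$ grows. By avoiding finitely many values of $\alpha$, we may assume that no deficit is zero. We call $v$ {\em content} at $X$ if $\Delta_v(X)<0$, and {\em reluctant} otherwise. Since $\alpha<\lambda$, rule (\ref{e:logit}) gives, for $v$ activated in state $X$,
\begin{equation}\label{e:onesided}
\Pr[v\text{ plays }\A]\geq\tfrac12\epsilon^{\Delta_v(X)^+},\qquad
\Pr[v\text{ plays }\B]\leq\epsilon^{\Delta_v(X)^-}.
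\end{equation}

A set $X$ is {\em solid} if all its members are content at $X$, and {\em closed} if all its non-members are reluctant at $X$. It is an {\em equilibrium} if it is both. Let $\mathcal E$ be the family of equilibria. It contains $\emptyset$ and $V$.

Unions of solid sets are solid, so $X$ has a largest solid subset $\core(X)$. It is obtained by deleting reluctant members one at a time. Likewise $X$ has a smallest closed superset $\cl(X)$, obtained by adding content non-members one at a time. Adding a content agent to a solid set keeps it solid, so $\eq(X)=\cl(\core(X))$ is an equilibrium. The map $\eq$ is monotone and fixes every equilibrium.

We need three functions of a set:
\begin{align*}
\Phi(X)&=\partial(X)-(\alpha-1)e(X),\\
R(X)&=\textstyle\sum_{v\notin X}\Delta_v(X)=2e(\overline X)-\alpha\,\partial(X),\\
F(X)&=\Phi(X)-\Phi(V)-\theta R(X)=(\alpha-1-2\theta)\,e(\overline X)+\alpha(1+\theta)\,\partial(X).
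\end{align*}
For $v\notin X$,
\begin{equation}\label{e:incr}
\begin{split}
\Phi(X\cup\{v\})-\Phi(X)&=\Delta_v(X),\\
R(X)-R(X\cup\{v\})&=\Delta_v(X)+(\alpha+1)w(v,\overline X).
\end{split}
\end{equation}
Clearly $F(V)=0$. As $G$ has no isolated vertices,
\begin{equation}\label{e:gap}
F(X)\geq\eta:=(\alpha-1-2\theta)\,w_{\min}>0\qquad\text{for }X\neq V.
\end{equation}

\subsubsection{Optimal paths.}
For $X\subseteq X'$, a {\em path} from $X$ to $X'$ is an ordering $v_1,\dots,v_m$ of $X'\setminus X$. We write $X_i=X\cup\{v_1,\dots,v_i\}$. Step $i$ has {\em value} $s_i=\Delta_{v_i}(X_{i-1})$. It is {\em uphill} if $s_i>0$ and {\em downhill} otherwise. Let $r^+(X,X')$ and $r^-(X,X')$ be the minima of $\sum_i s_i^+$ and of $\sum_i s_i^-$ over all paths. They measure the cost of gaining and of losing the agents of $X'\setminus X$ in the most favorable order. By (\ref{e:incr}), $\sum_is_i$ does not depend on the path, and
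\begin{equation}\label{e:rev}
r^+(X,X')-r^-(X,X')=\Phi(X')-\Phi(X).
\end{equation}

\begin{clm}\label{c:mono}
Let $S\subseteq Z$, let $X'\subseteq Z$ be an equilibrium, and put $X=\eq(S\cap X')$. Then $X\subseteq X'\cap\eq(S)$ and $r^-(X,X')\leq r^-(S,Z)$.
\end{clm}

\begin{proof}
The inclusion follows from the monotonicity of $\eq$. Intersecting a path from $S$ to $Z$ with $X'$ can only raise the values of the remaining steps, so $r^-(S\cap X',X')\leq r^-(S,Z)$. Let $K=\core(S\cap X')$. Some path from $K$ to $S\cap X'$ has only uphill steps, so $r^-(K,X')\leq r^-(S\cap X',X')$.

Taking the union of a path from $K$ to $X'$ with $X=\cl(K)$ can only lower the values of the remaining steps, so $r^+(X,X')\leq r^+(K,X')$. Also $\Phi(X)\leq\Phi(K)$, since $X$ is reached from $K$ by downhill steps. By (\ref{e:rev}), $r^-(X,X')\leq r^-(K,X')$. \qed
\end{proof}

\begin{clm}\label{c:normal}
Let $X\subsetneq X'$ be equilibria. There are a path attaining $r^+(X,X')$ and an index $1\leq p<m$ such that, with $W=X_p$, $y=v_p$ and $z=v_{p+1}$:
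\begin{enumerate}
\item[(a)] steps $1,\dots,p$ are uphill and step $p+1$ is downhill;
\item[(b)] the set $Y$ of agents of $W\setminus X$ that are reluctant at $W$ is a nonempty final segment of $v_1,\dots,v_p$, and $y$ minimizes $\Delta_v(W)$ over $v\in Y$;
\item[(c)] $W\cup\{z\}$ is solid;
\item[(d)] $X_{p-1}$ is closed, and $\Delta_z(X_{p-1})\geq s_p$.
\end{enumerate}
\end{clm}

\begin{proof}
Call $\sum_i s_i^+$ the cost of a path. Every path starts uphill, because $X$ is closed, and ends downhill, because $X'$ is solid. Among the paths of least cost choose one whose first downhill step, $p+1$, comes as early as possible. This gives (a).

Suppose that $i\leq j$ and $v_i$ is reluctant at $X_j$, and {\em postpone} $v_i$ to position $j$. Its value stays positive and falls by $(\alpha+1)\sum_{i<l\leq j}w_{v_iv_l}$. The value of each $v_l$ with $i<l\leq j$ rises by $(\alpha+1)w_{v_iv_l}$. So the cost does not increase. It decreases strictly if $v_i$ passes a neighbor whose step was downhill.

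The set $Y$ contains $v_p$. Postpone its members to position $p$ one after another, finishing with one that minimizes $\Delta_v(W)$. The path remains optimal, its first $p$ steps remain uphill, and $W$ and $z$ are unchanged. This gives (b), and we keep this path from now on.

For (c), $z$ and the members of $X$ are content at $W\cup\{z\}$. Suppose that some $v\in W\setminus X$ is reluctant there, and postpone it to position $p+1$. By optimality $v$ is not a neighbor of $z$. Then $z$ makes a downhill step at position $p$ of an optimal path, contrary to the choice of $p$.

For (d), suppose that $u\notin X_{p-1}$ is content at $X_{p-1}$. Then $u\in X'$, since $X'$ is closed. Move $u$ to position $p$. It contributes nothing to the cost and no other value rises, which again contradicts the choice of $p$. So $X_{p-1}$ is closed. Finally, exchange $y$ and $z$. By (c) their two steps now cost $\Delta_z(X_{p-1})$ in total, in place of $s_p$. Optimality gives the inequality. \qed
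\end{proof}

\subsubsection{The scheduler-luck game.}
A {\em plan} is a rule that, given the history and the agent just activated, either prescribes $\A$ to that agent or prescribes nothing. The {\em price} of a prescription to $v$ in state $x$ is $\Delta_v(x)^+$. Put $M=nL$, with $L$ as in Observation~\ref{o:window}.

Suppose that a plan lasts at most $M$ steps, and has total price at most $r$, on every $k$-bounded run in which it is obeyed. Then, conditionally on the history before it starts,
\begin{equation}\label{e:luck}
\Pr[\text{the plan is obeyed}]\geq2^{-M}\epsilon^{r}.
\end{equation}
To see this, consider the process with the same scheduler in which prescriptions are obeyed with certainty. By (\ref{e:onesided}), the true probability of each of its runs is at least $2^{-M}\epsilon^r$ times the probability of that run in the modified process. Summing over the runs gives (\ref{e:luck}).

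\begin{clm}\label{c:plan}
Let $X\subseteq X'$ be equilibria. There is a plan that, if obeyed, leads from any state containing $X$ to a state containing $X'$ within $L\,|X'\setminus X|$ steps, at a total price of at most
\[
r^+(X,X')+\theta\bigl(R(X)-R(X')\bigr)\;=\;r^-(X,X')+F(X')-F(X).
\]
\end{clm}

\begin{proof}
The two expressions agree by (\ref{e:rev}). We use induction on $|X'\setminus X|$, the case $X=X'$ being trivial. Take the path of Claim~\ref{c:normal}, and put
\[
I=W\setminus(X\cup Y),\qquad h_i=w(v_i,\overline{X_{i-1}}),\qquad X''=\cl(W\cup\{z\}).
\]
Note that $0<s_i\leq h_i$ for $i\leq p$. By (c), $X''$ is an equilibrium, and $X\subsetneq X''\subseteq X'$. Taking the union of the rest of the path with $X''$ shows that
\[
r^+(X,X')\geq\sum_{i\leq p}s_i+r^+(X'',X').
\]
It is therefore enough to reach a state containing $X''$, within $L\,|X''\setminus X|$ steps, at a price of at most
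\begin{equation}\label{e:budget}
\sum_{i\leq p}s_i+\theta\bigl(R(X)-R(X'')\bigr).
\end{equation}

The plan works in stages, each with a set of {\em targets}. During a stage it prescribes $\A$ to the members of $X$, to the targets of earlier stages, and to the current targets. The stage ends as soon as every current target has been activated in it, and is skipped if it has no targets. The first three target sets are $I$, $Y$ and $\{z\}$. Each later stage has a single target, content at the solid set secured so far, until $X''$ is reached. These later stages have price zero.

Every stage lasts at most $L$ steps, which gives the time bound. The agent that ends a stage has not been activated earlier in that stage. Hence {\em no agent is activated more than $k$ times in a stage}. Prescriptions to members of $X$ are free. For a target $v$, let $J_v$ be the set of targets of its stage that are activated in that stage before $v$ first is.

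{\bf Stage 1.} Each prescription to $v\in I$ has price at most $w(v,\overline{X\cup J_v})$. These numbers add up to $e(\overline X)-e(\overline{X\cup I})$, whatever the order of activation. Computing the same sum in the order of the path, we see that the stage costs at most $k\sum_{v_i\in I}h_i$.

{\bf Stage 2.} The state now contains $X\cup I$, so by (b) a prescription to $v_i\in I$ has price at most $s_i$. A prescription to $v\in Y$ has price at most $\Delta_v(X\cup I\cup J_v)$, a positive number because $v$ is reluctant even at $W$. Whatever the order, these numbers add up to $\Phi(W)-\Phi(X\cup I)=\sum_{v_i\in Y}s_i$. Allowing $k$ activations for each agent, the stage costs at most $k\sum_{i\leq p}s_i$.

{\bf Stage 3.} The state contains $W$, so only the agents $v\in Y$ pay, each at most $\Delta_v(W)$ per activation. Let $y^*\in Y$ be the agent that ended Stage 2. It was activated only once in that stage, and from that step until just before the end of Stage 3 the agent $z$ waits. So $y^*$ is activated at most $k$ times in Stages 2 and 3 {\em together}, and we have already allowed for all these activations. By the choice of $y$ in (b), the remaining price is at most
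\[
k\sum_{v\in Y\setminus\{y^*\}}\Delta_v(W)\;\leq\;k\sum_{v\in Y\setminus\{y\}}\Delta_v(W)\;\leq\;k\sum_{v_i\in Y\setminus\{y\}}h_i .
\]

Altogether the price is at most
\begin{equation}\label{e:price}
k\sum_{i<p}(s_i+h_i)+ks_p .
\end{equation}

We now bound (\ref{e:budget}) from below. Deficits do not increase from $X_{p-1}$ to $X''$. By (d), they are positive outside $X_{p-1}$, and those of $y$ and $z$ are at least $s_p$. Thus
\[
R(X_{p-1})-R(X'')\;\geq\sum_{v\in X''\setminus X_{p-1}}\Delta_v(X_{p-1})\;\geq\;2s_p .
\]
Applying (\ref{e:incr}) to the first $p-1$ steps, we find that (\ref{e:budget}) is at least
\[
\sum_{i<p}\bigl[(1+\theta)s_i+\theta(\alpha+1)h_i\bigr]+(1+2\theta)s_p .
\]
We compare this with (\ref{e:price}) term by term. First, $1+2\theta\geq k$ by (\ref{e:param}). Terms with $i<p$ exist only if $n\geq3$, and for them we need
\[
(1+\theta)s+\theta(\alpha+1)h\;\geq\;k(s+h)\qquad\text{for }0\leq s\leq h .
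\]
Both sides are affine in $s$, so it suffices to check the endpoints. At $s=h$ the inequality is the condition $\theta(\alpha+2)\geq2k-1$. At $s=0$ it holds because $\alpha>2$ and $k\geq2$ give $\theta(\alpha+1)\geq\frac34\theta(\alpha+2)\geq\frac34(2k-1)\geq k$. \qed
\end{proof}

\subsubsection{Observing the process at equilibria.}
Call a state $x$ {\em settled} if $\core(x)$ is closed, so that $\core(x)=\eq(x)$. Let $\tau_0$ be the first time at which the state is settled, and let $\tau_{j+1}$ be the first such time that is at least $\tau_j+M$. Put $Z_j=\core(x_{\tau_j})\in\mathcal E$.

Consider the {\em settling plan}, which prescribes $\A$ to every agent content at the current core, and stops at the first settled state. It has price zero, and the core never shrinks while it is obeyed. If the state is not settled, some agent outside the core is content at the core, and belongs to it after its next activation. So the core grows at least once in every $L$ steps until the plan stops, which happens within $M$ steps. By (\ref{e:luck}), after any history a settled state is reached within $M$ steps with probability at least $2^{-M}$. Consequently, with $C_1=M(1+2^M)$, we have $\mathbb E[\tau_0]\leq C_1$ and
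\begin{equation}\label{e:epoch}
\mathbb E[\tau_{j+1}-\tau\mid\text{history up to }\tau]\leq C_1
\end{equation}
for every stopping time $\tau$ with $\tau_j\leq\tau\leq\tau_{j+1}$.

Let $S_j$ be the set of members of $Z_j$ that play $\A$ throughout $[\tau_j,\tau_{j+1}]$. Since $S_j\subseteq x_{\tau_{j+1}}$, we have
\begin{equation}\label{e:surv}
\eq(S_j)\subseteq Z_{j+1}.
\end{equation}

\begin{clm}\label{c:trans}
Let $C_2=n!\,C_1^n$. Conditionally on the history up to $\tau_j$:
\begin{enumerate}
\item[(a)] if $X\subseteq X'$ are equilibria and $X\subseteq Z_j$, then
\[
\Pr[Z_{j+1}\supseteq X']\geq4^{-M}\epsilon^{\,r^-(X,X')+F(X')-F(X)};
\]
\item[(b)] for every $S\subseteq Z_j$, $\ \Pr[S_j=S]\leq C_2\,\epsilon^{\,r^-(S,Z_j)}$.
\end{enumerate}
\end{clm}

\begin{proof}
(a) Follow the plan of Claim~\ref{c:plan}, and go on prescribing $\A$ to $X'$ until time $\tau_j+M$. The extra prescriptions are free because $X'$ is solid. At that time the core contains $X'$. Then follow the settling plan. Applying (\ref{e:luck}) to each of the two parts gives the bound.

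(b) Fix the order $u_1,\dots,u_m$ in which the members of $Z_j\setminus S$ first play $\B$, and let $U_i=Z_j\setminus\{u_1,\dots,u_i\}$. Condition on the history up to the $(i-1)$st of these departures, or up to $\tau_j$ if $i=1$. Until the next departure the state contains $U_{i-1}$. By (\ref{e:onesided}), at each step $u_i$ departs with probability at most $\epsilon^{\Delta_{u_i}(U_i)^-}$. By (\ref{e:epoch}), the probability that $u_i$ is the next to depart, and does so by time $\tau_{j+1}$, is at most $C_1\epsilon^{\Delta_{u_i}(U_i)^-}$.

Multiply these bounds over $i$. Since $u_m,\dots,u_1$ is a path from $S$ to $Z_j$, the exponents add up to at least $r^-(S,Z_j)$. There are at most $n!$ orders. \qed
\end{proof}

\begin{clm}\label{c:balance}
Let $\nu$ be a limit point, as $T\to\infty$, of the distributions $\frac1T\sum_{j<T}\Pr[Z_j=\cdot\,]$ on $\mathcal E$. Then $\nu(\mathcal E\setminus\{V\})\leq C_3\epsilon^\eta$, where $C_3$ depends only on $n$ and $k$.
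\end{clm}

\begin{proof}
Call $\mathcal D\subseteq\mathcal E$ a {\em down-set} if it contains every equilibrium included in one of its members. There are at most $J=2^{2^n}$ down-sets. Let $g$ be the measure on $\mathcal E$ with $g(X)=\epsilon^{F(X)}$, and let $\Lambda=2\cdot4^M8^nC_2$. For each $t\in\{\Lambda,\Lambda^2,\dots,\Lambda^{J+1}\}$ choose a down-set that maximizes $\nu(\mathcal D)-t\,g(\mathcal D)$. Some down-set $\mathcal D$ is chosen for two values $t$ and $t'\geq\Lambda t$. We show that $\mathcal D$ is empty.

Suppose not. The maximum is nonnegative and $g(V)=1$, so $V\notin\mathcal D$. We may therefore define
\[
\gamma=\min\{F(X')+r^-(X,X'):\ X\in\mathcal D,\ X'\in\mathcal E\setminus\mathcal D,\ X\subseteq X'\}.
\]
We estimate the rates at which $(Z_j)$ enters and leaves $\mathcal D$, along the subsequence that defines $\nu$.

{\bf Entries.} Let $Z\in\mathcal E\setminus\mathcal D$. Adding to $\mathcal D$ all the equilibria included in $Z$ gives a down-set. By maximality for $t$,
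\[
\nu(Z)\leq t\sum_{X'\in\mathcal E\setminus\mathcal D,\ X'\subseteq Z}\epsilon^{F(X')}.
\]
By (\ref{e:surv}), $Z_{j+1}\in\mathcal D$ implies $\eq(S_j)\in\mathcal D$. So Claim~\ref{c:trans}(b) bounds the entry rate by
\[
C_2\,t\sum_{Z,X',S}\epsilon^{F(X')+r^-(S,Z)},
\]
where $Z$ and $X'$ are as above, $S\subseteq Z$ and $\eq(S)\in\mathcal D$. For each such triple, Claim~\ref{c:mono} gives an equilibrium $X\subseteq X'\cap\eq(S)$ with $r^-(X,X')\leq r^-(S,Z)$. This $X$ belongs to $\mathcal D$, so the exponent is at least $\gamma$. The entry rate is thus at most $8^nC_2\,t\,\epsilon^\gamma$.

{\bf Exits.} Let $X,X'$ attain $\gamma$. Removing from $\mathcal D$ all supersets of $X$ leaves a down-set. By maximality for $t'$,
\[
\nu(\{Z\in\mathcal D:Z\supseteq X\})\geq t'\epsilon^{F(X)}.
\]
By Claim~\ref{c:trans}(a), from each such $Z$ the next equilibrium contains $X'$, and so lies outside $\mathcal D$, with probability at least $4^{-M}\epsilon^{\gamma-F(X)}$. The exit rate is thus at least $4^{-M}t'\epsilon^\gamma$.

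The balance principle now gives $t'\leq4^M8^nC_2\,t<\Lambda t$, a contradiction. So $\mathcal D$ is empty and the maximum for $t$ is zero. Since $\mathcal E\setminus\{V\}$ is a down-set, (\ref{e:gap}) yields
\[
\nu(\mathcal E\setminus\{V\})\leq t\,g(\mathcal E\setminus\{V\})\leq\Lambda^{J+1}2^n\epsilon^\eta ,
\]
as required. \qed
\end{proof}

\subsubsection{End of the proof of Theorem~\ref{t:main}.}
We count the times in $[\tau_j,\tau_{j+1})$ at which the state differs from $V$. If $Z_j\neq V$, their expected number is at most $C_1$. If $Z_j=V$, the interval starts in state $V$. By (\ref{e:onesided}) and (\ref{e:epoch}), the process leaves $V$ during the interval with probability at most $C_1\epsilon^{\alpha w_{\min}}\leq C_1\epsilon^\eta$, and the interval then lasts at most $C_1$ further steps in expectation. As $\tau_T\geq T$,
\[
\sum_{t<T}\Pr[x_t\neq V]\;\leq\;\mathbb E[\tau_0]+C_1\sum_{j<T}\Pr[Z_j\neq V]+TC_1^2\epsilon^\eta .
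\]
By Claim~\ref{c:balance}, $\freq(x\neq V)\leq(C_1C_3+C_1^2)\,\epsilon^\eta$. So ``all $\A$'' is selected in both cases of the theorem. In case (i), $\eta=(\alpha-k)w_{\min}$ and the constant does not depend on $\alpha$. Letting $\alpha$ tend to $\lambda$ gives the stated bound. \qed

\subsection{The sharpness of the threshold}

Below the threshold, a bounded scheduler can reverse the prediction of the model. The scheduler we use is a truncated version of the one in \cite[Theorem 1(iii)]{imr}.

\begin{theorem}\label{t:tight}
Let $k\geq2$. On every connected graph with $n\geq2$ vertices there is a deterministic scheduler that activates all agents in every $n+k-1$ consecutive steps, hence is $k$-bounded, and has the following properties.

(i) If $\lambda<k$, then ``all $\B$'' is selected for a suitable choice of positive edge weights.

(ii) If $\lambda\geq k$ and the graph is a single edge of weight $1$, then
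\[
\freq(x\neq V)\geq\frac{\exp(-\beta[(a-d)-k(b-c)])}{(k+1)(4k+5)} .
\]
\end{theorem}

By (ii), the exponent in Theorem~\ref{t:main}(i) cannot be improved in general, and the hypothesis $\lambda>k$ cannot be weakened to $\lambda\geq k$.

\begin{proof}
Order the vertices $v_1,\dots,v_n$ so that each $v_i$ with $i\geq2$ has an earlier neighbor, and choose one such neighbor as its {\em parent}. Declare $v_2$ to be the parent of $v_1$.

The scheduler works in rounds, and activates $v_1,\dots,v_n$ in this order. In each round it has $k-1$ {\em repetitions} to spend: if $v_1$ or $v_2$ has just played $\A$ and a repetition is left, the same agent is activated again. No agent waits for more than $n+k-2$ consecutive steps, as required.

Let $0<\zeta<1$. For $i\geq2$ give weight $\zeta^{i-2}$ to the edge from $v_i$ to its parent, and give weight $\zeta^{n-1}$ to all other edges. Put $\xi=n\zeta$ if $n\geq3$, and $\xi=0$ if $n=2$. At each vertex, the edges other than the one to its parent weigh in total at most $\xi$ times as much as that edge. Take $\zeta$ so small that $\lambda\xi<1$.

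By (\ref{e:logit}), an agent whose parent plays $\B$ chooses $\A$ with a probability that is at most $1/2$ and tends to zero as $\beta\to\infty$. For $v_1$ and $v_2$ this probability is at most $\epsilon^{1-\lambda\xi}$. Also, in every state $v_1$ chooses $\B$ with probability at least $\frac12\epsilon^{\lambda(1+\xi)}$.

Call a round an $\A$-round or a $\B$-round according to the strategy of $v_2$ at its start. An $\A$-round is followed by a $\B$-round if $v_1$ and then $v_2$ play $\B$ at once. This has probability at least $\frac14\epsilon^{\lambda(1+\xi)}$.

A $\B$-round can be followed by an $\A$-round in only $k+1$ ways. Either $v_1$ plays $\A$ $k$ times; or, for some $0\leq j<k$, it plays $\A$ $j$ times and then $\B$, after which $v_2$ plays $\A$ $k-j$ times. In each case $\A$ is chosen $k$ times against a parent who plays $\B$. The total probability is therefore at most $(k+1)\epsilon^{k(1-\lambda\xi)}$.

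By the balance principle, every limit point $q$ of the expected proportion of $\A$-rounds satisfies
\begin{equation}\label{e:rounds}
q\,\epsilon^{\lambda(1+\xi)}\leq4(k+1)(1-q)\,\epsilon^{k(1-\lambda\xi)}.
\end{equation}

(i) Take $\zeta$ so small that $\lambda(1+\xi)<k(1-\lambda\xi)$. Then $q\to0$ as $\beta\to\infty$. From the start of a $\B$-round, with probability $1-o(1)$ all activations in that round and the next one produce $\B$, since each agent in turn finds its parent playing $\B$. The second of these rounds is then spent entirely in the state ``all $\B$''. Rounds have bounded length, so this state is selected.

(ii) Here $\xi=0$, and (\ref{e:rounds}) gives $1-q\geq\epsilon^{\lambda-k}/(4k+5)$. Every $\B$-round starts in a state other than $V$, and a round has at most $k+1$ steps. \qed
\end{proof}

We can now determine the threshold for worst-case fairness in the sense of \cite{imr}.

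\begin{corollary}\label{c:fair}
Let $f\geq1$ and $n\geq2$ be integers. If $\lambda>(f-1)(n-1)+1$, then every $f$-fair scheduler selects ``all $\A$'' on every weighted graph with $n$ vertices, none of them isolated. If $\lambda<(f-1)(n-1)+1$, then every connected graph with $n$ vertices can be weighted so that some $f$-fair scheduler selects ``all $\B$''.
\end{corollary}

\begin{proof}
Put $k=(f-1)(n-1)+1$, so that $f(n-1)+1=n+k-1$. If $f\geq2$, then either $k\geq3$ or $k=n=2$. The two statements then follow from Observation~\ref{o:window} and Theorems~\ref{t:main}(i) and \ref{t:tight}(i).

If $f=1$, the second statement is vacuous. The first $n$ activations form a permutation, which the scheduler must repeat forever. Conditionally on these steps, Theorem~\ref{t:walk} applies with $H$ a directed cycle and $\delta=1$. \qed
\end{proof}

\section{Conclusions}

Knowledge of the state does not by itself allow a scheduler to overturn the risk-dominant norm. If the scheduler walks on a strongly connected digraph and leaves each outgoing arc a probability bounded away from zero, risk dominance is enough. If it is only $k$-bounded, with $k\geq3$, selection is guaranteed on all weighted graphs exactly when $a-d>k(b-c)$. In that case no network gives the adversary a better threshold than a single edge does. The same criterion holds for $k=1$, since $1$-bounded schedulers are $1$-fair.

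Two questions remain open. For $k=2$ and $n\geq3$ we have not decided the range $2<\lambda\leq(\sqrt{33}-1)/2$. The only obstacle in our proof is the term-by-term comparison at the end of Claim~\ref{c:plan}. Also, our constants grow rapidly with $n$, and we have not studied the inertia of the process on close-knit graphs under bounded adaptive schedulers.

\end{document}
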